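# Random intercepts and the half-life of discounting in dynamic discrete choice models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permanent unobserved heterogeneity often enters dynamic discrete choice (DDC) models as a random intercept. When agents look ahead, a larger intercept can make an action less likely, and the injectivity condition behind existing identification results can fail. This paper determines how long a panel must be to restore identification. In infinite-horizon binary logit models with a continuous transitory covariate and discount factor $\rho$, $T$ periods identify the distribution of the intercept in every model if and only if $\rho^{T-1}\le 1/2$. If any state can follow any other, the required length falls to order $\log(1/(1-\rho))$, and this order is exact. For multinomial models, I give sufficient lengths that depend only on $\rho$ and the number of actions. The results need no rank condition on choice probabilities, no bound on the number of types, and no smoothness of the state transition.

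**Keywords:** Mixture models, dynamic discrete choice, injectivity, panel length. **JEL Classification Codes:** C14, C23, C61.

## 1 Introduction

A simple way to let agents differ in a dynamic discrete choice (DDC) model is to give each a permanent taste for each action. The occupation-specific endowments of Keane and Wolpin (1997) play this kind of role. The data are then a mixture over a vector of random intercepts.

Identification of such mixtures usually rests on an injectivity condition. Write $P(a,x,b)$ for the probability that type $b$ chooses action $a$ in state $x$. The condition is that, for signed measures $\mu$,

$$\int P(a,x,b)\,d\mu(b)=0\ \text{ for all }(a,x)\quad\Longrightarrow\quad\mu=0.\tag{1}$$

Bunting (2022) derives (1) from primitives in infinite-horizon models with random slopes, and obtains identification from four periods. For random intercepts, his results require either an observed terminal period or an open set of states where the transition does not depend on the action. In both cases some observed choice is effectively static. This raises a question: if no observed choice is static, does any fixed number of periods identify the distribution of the intercepts?

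The main contribution of this paper is an exact answer for binary choice. I assume that one continuous covariate shifts current payoffs without affecting the future, and leave the transition of the other states arbitrary. Let $\rho$ be the discount factor and define its *half-life* as

$$h=\min\{t\in\mathbb N:\rho^t\le 1/2\}.$$

Condition (1) can fail, but its $h$-period analogue holds in every model and from every starting state. No smaller number has this property (Theorem 1). When the intercept may depend arbitrarily on the initial state, $h+1$ periods identify the model, and $h$ periods may not (Theorem 2). In particular, four periods always suffice if and only if $\rho\le2^{-1/3}\approx0.79$.

I also prove two extensions. First, under the common assumption of rectangular support, which lets any state follow any other, $3+\log_2h$ periods suffice. Logarithmic growth cannot be avoided, so even here no panel length works for all discount factors (Theorem 3). Second, for multinomial models I give sufficient lengths that depend only on $\rho$ and the number of actions (Theorem 4). For binary choice, the results give the following panel lengths.

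| $\rho$ | General transitions (exact worst case) | Rectangular support (sufficient) |
|---|---|---|
| 0.90 | 8 | 6 |
| 0.95 | 15 | 7 |
| 0.99 | 70 | 10 |

Section 2 presents the model and the main results. Section 3 contains the extensions and Section 4 concludes. Proofs are in Appendix A.

**Related literature.** The closest work is Bunting (2022), whose Corollary 3 treats stationary models with random intercepts. I replace his restriction on the transition with an exclusion restriction on one covariate, and neither restriction implies the other. Kasahara and Shimotsu (2009), Hu and Shum (2012), Williams (2020) and Higgins and Jochmans (2023) allow heterogeneity to enter more flexibly, but impose rank or injectivity conditions. The results here cover models in which (1) is false.

Without such conditions, a general mixture of $R$ types can require $2R-1$ observations per individual (Vandermeulen and Scott 2019). Relatedly, Zhu, Fang and Zheng (2026) identify finite mixtures of reward types from sufficiently long trajectories. I show that optimizing behavior gives bounds free of $R$. Aguirregabiria, Gu and Luo (2021) and Dano, Honoré and Weidner (2026) identify common parameters of dynamic logit models, treating the intercepts as nuisance parameters.

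Monotonicity of choices in an intercept is known in the restless bandit literature as indexability (Whittle 1988). It holds whenever $\rho<1/2$ (Akbarzadeh and Mahajan 2022, Proposition 2). The one-period case of Theorem 1(i) is a logit counterpart of that fact.

**Notation:** $H=1/(1-\rho)$. The cardinality of a set $\Omega$ is $|\Omega|$, and $F_{\beta|X_1}$ is the distribution of $\beta$ given $X_1$.

## 2 Model and identification

### 2.1 Model setup

An infinitely lived agent has a permanent type $\beta\in\mathbb R^J$ that the econometrician does not see. Each period she observes a state $X_t=(Z_t,W_t)$ and shocks $\epsilon_t$, and picks $A_t\in A=\{0,1,\dots,J\}$ to maximize expected discounted payoffs. Here $Z_t$ lies in a standard Borel space $\mathcal Z$ and $W_t\in\mathbb R^J$.

**Assumption I1.** (i) Action $a$ pays $\beta_a+r_a(Z_t)+\gamma_a^\top W_t+\epsilon_{t,a}$, where $\beta_0$, $r_0$ and $\gamma_0$ are zero and each $r_a$ is bounded and measurable. (ii) The matrix $\Gamma$ with rows $\gamma_1^\top,\dots,\gamma_J^\top$ is nonsingular. (iii) The $\epsilon_{t,a}$ are i.i.d. mean-zero extreme value type I, independent of $\beta$, $X_t$ and the past. (iv) $\rho\in(0,1)$ is known.

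**Assumption I2.** (i) Given $\beta$ and the past, $Z_{t+1}$ is drawn from $F(\cdot\mid Z_t,A_t)$, and then $W_{t+1}$ from $G(\cdot\mid Z_{t+1})$. (ii) The supports of the $G(\cdot\mid z)$ have non-empty interior and lie in a common bounded set.

Assumption I1 is the usual dynamic logit model, with payoffs nonparametric in $z$. Assumption I2 is the main restriction. It makes $W_t$ a transitory payoff shifter, such as a temporary price discount, whose support may be arbitrarily small. The state $Z_t$ may be discrete or continuous, and may include lagged choices and experience. Since $F$ and $G$ are transition laws of observed variables, I treat them as known.

Write $F_af(z)=\int f(z')\,dF(z'\mid z,a)$. The value function, integrated over $W_t$ and $\epsilon_t$, solves

$$v(z,b)=\int\log\sum_{a\in A}\exp\{b_a+r_a(z)+\gamma_a^\top w+\rho F_av(z,b)\}\,dG(w\mid z).\tag{2}$$

Define the *index* $\Delta=(\Delta_1,\dots,\Delta_J)$, with $\Delta_0=0$, by

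$$\Delta_a(z,b)=b_a+r_a(z)+\rho(F_a-F_0)v(z,b).\tag{3}$$

The conditional choice probability (CCP) is $P(a,x,b)=p_a(\Delta(z,b)+\Gamma w)$, where $p_a(\delta)=e^{\delta_a}/\sum_{a'}e^{\delta_{a'}}$ and $\delta_0=0$. Let

$$g_z(\delta)=\int\log\sum_ae^{\delta_a+\gamma_a^\top w}\,dG(w\mid z),\qquad \ell_a(z,b)=g_z(\Delta(z,b))-\Delta_a(z,b).$$

Rearranging (2) gives the representation of Hotz and Miller (1993) and Arcidiacono and Miller (2011): for every $a\in A$,

$$v(z,b)=b_a+r_a(z)+\ell_a(z,b)+\rho F_av(z,b).\tag{4}$$

Note that $\ell_a$ depends on $b$ only through the index.

### 2.2 Injectivity

Let $Q_z$ be the law of $(X_t,A_t)_{t\ge1}$ when $Z_1=z$, $W_1\sim G(\cdot\mid z)$, and actions are uniformly random. Because CCPs are positive, over any finite number of periods it has the same null sets as the corresponding law for any type. Say that a finite signed measure $\mu$ on $\mathbb R^J$ is *$T$-null at $z$* if

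$$\int\prod_{t=1}^TP(a_t,x_t,b)\,d\mu(b)=0\quad\text{for }Q_z\text{-almost every history.}$$

**Theorem 1 (Injectivity).** Consider models satisfying I1 and I2.

(i) Let $J=1$ and $\rho^T\le1/2$. If $\mu$ is $T$-null at some state, then $\mu=0$.

(ii) Let $J\ge1$ and $\rho^T>1/2$. There is a model with finite $\mathcal Z$, a state $z$, and two smooth probability densities with disjoint compact supports whose difference is $T$-null at $z$.

Part (ii) comes from a simple human capital model.

*Example 1 (Training).* Let $\Gamma=I$ and let $W_t$ be uniform on $[0,1]^J$, so that $g_z=g$. Action $0$ is training and the other actions are jobs. For the first $T$ periods, $Z_t$ is the list of past actions and $r=0$. The agent then moves permanently to a high or a low state, where $r_a=L$ or $r_a=-L$ for all $a\geq1$. She reaches the high state with probability

$$\sum_{t=1}^T\rho^{t-1}1\{a_t=0\}\Big/\sum_{t=1}^T\rho^{t-1}.$$

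In each of the first $T$ periods, whatever the history, the index equals

$$\delta(b)=b-\frac{\rho^T}{1-\rho^T}\,D(b)\mathbf 1,\qquad D(b)=g(b+L\mathbf 1)-g(b-L\mathbf 1),\tag{5}$$

where $\mathbf 1$ is a vector of ones. A stronger taste for work raises both the payoff from working and the return to training. When $\rho^T>1/2$ and $L$ is large, the second effect dominates on a range of types. Different types then behave identically for $T$ periods.

**Overview of proof of Theorem 1(i).** The argument has two steps. The first reduces the problem to finitely many types. Call $(\Delta(z_t,b))_{t\le T}$ the *index path* of $b$. Say that a non-empty finite set $\Omega\subset\mathbb R^J$ is *$T$-hidden at $z$* if, for $Q_z$-almost every history, each point of $\Omega$ shares its index path with another point of $\Omega$. Variation in $W_t$ reveals the distribution of the index path, much as in static models (Lewbel 2000; Fox et al. 2012). Since the index is analytic in $b$, a non-zero $T$-null measure then yields a $T$-hidden set (Lemma A.3).

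The second step shows that no such set exists. The function $v(z,\cdot)$ is convex, with slopes in $(0,H)$. If two types have the same index, (4) shows that the slope of $v$ between them grows by the factor $1/\rho$, on average, after action $0$. Likewise, its distance from $H$ grows by that factor after action $1$. Neither can continue for long, which leads to the following bound.

**Lemma 2.1 (Counting).** Let $J=1$, let $\Omega$ be $T$-hidden at $z$, and let $E\subseteq\Omega$. Suppose the secant slopes of $v(z,\cdot)$ between points of $E$ are all at least $\rho^TH$, or are all at most $(1-\rho^T)H$. Then $|\Omega|\ge2|E|$.

When $\rho^T\le1/2$, convexity lets us cover $\Omega$ by two such sets that share a point. One of them contains more than half of $\Omega$, a contradiction.

### 2.3 Identification

The parameters are $(\Gamma,r,F_{\beta|X_1})$. To separate $r$ from $\beta$, some group of agents must be observed across the state space.

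**Assumption I3.** (i) $\beta$ has bounded support. (ii) A given probability measure $m$ on $\mathcal Z$ dominates the law of $Z_1$ and every $F(\cdot\mid z,a)$, and $\int r_a\,dm=0$ for each $a$. (iii) With positive probability, $(Z_1,A_1)$ takes a value from which every set of positive $m$-measure is reached with positive probability in one of the periods $2,\dots,T$.

Part (ii) includes a location normalization. For finite $\mathcal Z$ and uniform $m$, part (iii) asks that all states be reachable within the panel from one initial condition. It permits lagged dependent variables. Identification of $r$ is understood $m$-almost everywhere.

**Theorem 2 (Identification).** Let $J=1$ and $T\geq 2$, and suppose the law of $(X_t,A_t)_{t=1}^T$ is known.

(i) If $\rho^{T-1}\le1/2$, then $(\Gamma,r,F_{\beta|X_1})$ is point identified under I1–I3.

(ii) If $\rho^{T-1}>1/2$, there is a model satisfying I1–I3 in which $F_{\beta|X_1}$ is not identified, even if $(\Gamma,r)$ is known and $\beta\mid X_1$ is known to have a smooth density.

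**Remark 1 (Panel length).** The period added to Theorem 1 is the cost of unrestricted dependence between $\beta$ and $X_1$. Part (ii) describes the worst case, and particular models may need fewer periods. The proof identifies $(\Gamma,r)$ under I1–I3 for any $\rho$ and $J$, so the half-life matters only for the distribution of types.

## 3 Extensions

Section 3.1 shows how much a stronger support condition shortens the panel. Section 3.2 allows multivariate heterogeneity.

### 3.1 Rectangular support

In Example 1, the states that distinguish types take a long time to reach. The next assumption, similar to one in Kasahara and Shimotsu (2009), excludes this.

**Assumption R.** Every $F(\cdot\mid z,a)$ has the same null sets as one probability measure $m$.

**Theorem 3 (Injectivity with rectangular support).** Consider models satisfying I1, I2 and R, with $J=1$.

(i) Let $T\ge2+\log_2h$. If $\mu$ is $T$-null at some state, then $\mu=0$.

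(ii) There is an absolute constant $C_0$ with the following property. If $H\ge C_0T^54^T$, there is a model with finite $\mathcal Z$ and positive transition probabilities, and two distributions with disjoint finite supports, whose difference is $T$-null at every state.

**Corollary 1.** Let $T^*(\rho)$ be the shortest panel that identifies $(\Gamma,r,F_{\beta|X_1})$ in every binary model satisfying I1–I3 and R. As $\rho\to1$,

$$\tfrac12\log_2H-O(\log\log H)\le T^*(\rho)\le\lceil3+\log_2h\rceil=\log_2H+O(1).$$

In the model behind part (ii), a type is a string of $d=2T+1$ signs, and each CCP is a polynomial of degree at most two in those signs. A history of length $T$ therefore says nothing about the product of all the signs. The work lies in making such behavior optimal for agents who differ only in a scalar intercept. For this I use the self-generation method of Abreu, Pearce and Stacchetti (1990), together with a potential-function form of Blackwell's (1956) approachability argument (see Cesa-Bianchi and Lugosi 2006).

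**Remark 2 (Number of types).** With random slopes, the number of types equals the rank of an observed operator (Bunting 2022, Corollary 4). This does not carry over to the present model. Each distribution in part (ii) has $2^{d-1}$ types, yet the CCPs, as functions of the type, span a space of dimension at most $1+d+\binom d2$. This dimension bounds the rank.

### 3.2 Multinomial choice

When $J>1$, types are not ordered and Lemma 2.1 is unavailable. Convexity still yields a bound that holds uniformly over models. Call a measure *regular* if it is the sum of an absolutely continuous measure and a finitely supported one.

**Theorem 4 (Multinomial choice).** Assume I1 and I2. There is an absolute constant $C_1$ such that the following holds with $K=C_1J^3\log(2JH)$. Suppose that $T\ge Kh$, or that R holds and $T\ge K$. Then every regular measure that is $T$-null at some state is zero. If I3 also holds and $F_{\beta|X_1}$ is known to be regular, then $T+1$ periods identify $(\Gamma,r,F_{\beta|X_1})$.

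By Theorem 1(ii), for fixed $J$ the bound $Kh$ is sharp up to a factor of order $\log H$.

## 4 Conclusion

With random intercepts, the panel length needed for identification is governed by patience. For binary choice, the worst-case length is exactly one more than the half-life of discounting. Under rectangular support it is logarithmic in the half-life. Neither bound depends on the number of types or states.

Three questions remain open. The leading constants in Corollary 1 differ by a factor of two. Its lower bound uses discrete types, and I do not know whether it persists when $\beta$ must have a density. Finally, I have not determined the exact dependence on $J$.

## A Proofs

A *cell* of $\Omega$ at $z$ is a non-empty level set of $\Delta(z,\cdot)$ within $\Omega$. The following facts are immediate from the definition of a hidden set. If $\Omega$ is $T$-hidden at $z$, then each cell $C$ has at least two points and is $T$-hidden at $z$. If also $T\ge2$, then for every $a$, both $C$ and $\Omega$ are $(T-1)$-hidden at $F(\cdot\mid z,a)$-almost every state.

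### A.1 Proof of results in Section 2

#### A.1.1 Proof of Theorem 1

*Part (i).* Suppose $\mu\ne0$ is $T$-null at $z$. By Lemma A.3, some $\Omega=\{b^1<\dots<b^n\}$ is $T$-hidden at $z$. By Lemma A.1, the secant slopes of $v(z,\cdot)$ between consecutive points are nondecreasing. So for some $j$ the slopes are at most $H/2$ on $\{b^1,\dots,b^j\}$ and at least $H/2$ on $\{b^j,\dots,b^n\}$. The sizes of these sets sum to $n+1$, so one has more than $n/2$ points. Since $\rho^T\le1/2$, this contradicts Lemma 2.1.

*Part (ii).* Take Example 1 and put $\theta=\rho^T/(1-\rho^T)>1$. I first verify (5). Let $V_t$ be the expected value at the start of period $t+1$, after actions $a_1,\dots,a_t$. I claim that

$$V_t=c_t(b)+\rho^{-t}\theta D(b)\sum_{s\le t}\rho^{s-1}1\{a_s=0\},$$

where $c_t$ does not depend on the actions. The absorbing states have values $Hg(b\pm L\mathbf 1)$, which gives the claim for $t=T$. If it holds for $t$, then by (3) the period-$t$ index is $b-\theta D(b)\mathbf 1=\delta(b)$. Hence $V_{t-1}=g(\delta(b))+\rho V_t|_{a_t=0}$ also has the claimed form. This proves (5).

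Let $\varphi(u)=u-\theta D(u\mathbf 1)$. Then $\delta(u\mathbf 1)=\varphi(u)\mathbf 1$, and the Jacobian determinant of $\delta$ at $u\mathbf 1$ is $\varphi'(u)$. Since $\mathbf 1^\top\nabla g$ is the probability of an action other than $0$, we have $\varphi'(0)\to1-\theta<0$ as $L\to\infty$. Fix $L$ with $\varphi'(0)<0$.

Because $D$ is bounded, $\varphi(u)\to\pm\infty$ as $u\to\pm\infty$. So $\varphi$ takes every value in some interval at least three times, and by Sard's theorem one such value is not a critical value. The inverse function theorem gives an open ball $Y$ and smooth inverses $b^{(1)},b^{(2)},b^{(3)}$ of $\delta$ on $Y$, with disjoint ranges.

Let $y$ be drawn from a smooth density with compact support in $Y$. Then $b^{(1)}(y)$ and $b^{(2)}(y)$ have smooth densities with disjoint compact supports. Starting from the empty list, both types have index $y$ for $T$ periods. The difference of their laws is therefore $T$-null at that state. ∎

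#### A.1.2 Proof of Theorem 2

*Part (i).* Take two parameter values that generate the same data, and mark the second with tildes. Let $\mu$ and $\tilde\mu$ be the laws of $\beta$ given $(X_1,A_1)=(x_1,a_1)$. For almost every $(x_1,a_1)$ and each $T'\in\{2,\dots,T\}$,

$$\int\prod_{t=2}^{T'}P(a_t,x_t,b)\,d\mu(b)=\int\prod_{t=2}^{T'}\tilde P(a_t,x_t,b)\,d\tilde\mu(b)\tag{6}$$

for $F(\cdot\mid z_1,a_1)$-almost every $z_2$ and $Q_{z_2}$-almost every continuation.

First take $T'=2$ and fix $z_2$. Both sides of (6) are real analytic in $w_2$ (see the proof of Lemma A.2), so they agree on $\mathbb R^J$. Call the common value $q_{a_2}(w_2)$. The ratio $q_a(w)/q_0(w)$ is a weighted average of $\exp\{\Delta_a(z_2,b)+\gamma_a^\top w\}$ over a bounded set of $b$. So $\log(q_a/q_0)-\gamma_a^\top w$ is bounded in $w$. The same holds for $\tilde\gamma_a$, and hence $\Gamma=\tilde\Gamma$.

Next, by (6) and Lemma A.2, the index path has the same law under both parameter values along almost every continuation. Choose $(x_1,a_1)$ as in I3(iii). Then for $m$-almost every $z$, the law of $\Delta(z,\cdot)$ under $\mu$ equals that of $\tilde\Delta(z,\cdot)$ under $\tilde\mu$. The means of $\Delta$ and $\ell_0$ over types therefore agree $m$-almost everywhere. By (4),

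$$v=\sum_{t\ge0}\rho^tF_0^t\ell_0,\tag{7}$$

so the means of $F_av$ agree too. Averaging (3) over types now gives

$$r_a(z)+\int b_a\,d\mu=\tilde r_a(z)+\int b_a\,d\tilde\mu\quad m\text{-almost everywhere.}$$

By the normalization in I3(ii), $r=\tilde r$ $m$-almost everywhere.

Finally, since $m$ dominates the transitions, value iteration shows that $P=\tilde P$ wherever $r=\tilde r$. So (6) says that $\mu-\tilde\mu$ is $(T-1)$-null at some state. By Theorem 1(i), $\mu=\tilde\mu$ for almost every $(x_1,a_1)$. Averaging over $A_1$ identifies $F_{\beta|X_1}$.

*Part (ii).* Take the model of Section A.1.1 with $T-1$ training periods, and label the inverses so that $b^{(1)}<b^{(2)}<b^{(3)}$. Add two states $o$ and $*$, with $r=0$. From $o$ both actions lead to the empty list. From $*$ both lead to a uniformly drawn state. Let $m$ be uniform, let $Z_1$ be uniform on $\{o,*\}$, and let $W_1$ be independent and uniform on $[0,1]$. Then I3(ii) and (iii) hold.

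I construct two populations. Given $Z_1=*$, they have the same smooth compactly supported density of $\beta$. At $x_1=(o,w)$ the CCP is $p_1(b+w)$, which is strictly increasing in $b$. So there is a smooth $\alpha(y,w)\in(0,1)$ with

$$p_1(b^{(2)}(y)+w)=\alpha\, p_1(b^{(1)}(y)+w)+(1-\alpha)\,p_1(b^{(3)}(y)+w).$$

Draw $y$ as before. In the first population, $\beta=b^{(2)}(y)$. In the second, $\beta=b^{(1)}(y)$ with probability $\alpha$ and $\beta=b^{(3)}(y)$ otherwise. Given $(x_1,y)$, the law of $A_1$ is the same in both, and every agent has index $y$ in periods $2,\dots,T$. The populations generate the same data. ∎

#### A.1.3 Proof of Lemma 2.1

I use induction on $T$. It suffices to show that $|C|\ge2|C\cap E|$ for each cell $C$ of $\Omega$ at $z$. This is clear if $|C\cap E|\le1$, so suppose $|C\cap E|\ge2$.

For $b<b'$ in $C$, define

$$\sigma(z')=\frac{v(z',b')-v(z',b)}{b'-b},$$

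which lies in $(0,H)$ by Lemma A.1. Since $b$ and $b'$ have the same index at $z$, equation (4) gives $\sigma(z)=\rho F_0\sigma(z)=1+\rho F_1\sigma(z)$. As $H-1=\rho H$, we can write this as

$$\sigma(z)=\rho F_0\sigma(z),\qquad H-\sigma(z)=\rho F_1(H-\sigma)(z).\tag{8}$$

Suppose the slopes on $E$ are at least $\rho^TH$. Let $b<b'$ be the two smallest points of $C\cap E$. By (8), $F_0\sigma(z)\ge\rho^{T-1}H$. If $T=1$ this contradicts $\sigma<H$, which settles the base case.

If $T\ge2$, the set $\{z':\sigma(z')\ge\rho^{T-1}H\}$ has positive $F(\cdot\mid z,0)$-probability. It thus contains a state $z'$ at which $C$ is $(T-1)$-hidden. By convexity, every secant slope of $v(z',\cdot)$ on $C\cap E$ is at least $\sigma(z')$. The induction hypothesis gives $|C|\ge2|C\cap E|$.

If instead the slopes are at most $(1-\rho^T)H$, repeat the argument with the two largest points of $C\cap E$, the function $H-\sigma$, and action $1$. ∎

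#### A.1.4 Supporting lemmas

**Lemma A.1 (Properties of the value function).** For each $z$, $v(z,\cdot)$ is convex, $v(z,\cdot)$ and $\Delta(z,\cdot)$ are real analytic, and $\Delta(z,b)-b$ is bounded. The gradient $N=\nabla_bv$ satisfies $N_a>0$ and $\sum_{a\ge1}N_a<H$.

*Proof.* The right side of (2) defines a $\rho$-contraction $\mathcal T_b$ on bounded measurable functions. It preserves convexity in $b$, so $v$ is convex. For the constant $c=H\max_{a\in A}b_a$, the norm $\|\mathcal T_bc-c\|_\infty$ is bounded uniformly in $b$. Hence $v-c$ is bounded, and by (3) so is $\Delta-b$.

The map $(v,b)\mapsto\mathcal T_bv$ extends holomorphically to arguments with small imaginary parts. At a real point, its derivative in $v$ is $\rho$ times a Markov operator. By the analytic implicit function theorem, $b\mapsto v(\cdot,b)$ is analytic in the supremum norm.

Differentiating (2) gives $N_a(z,b)=\mathbb E\big[\sum_{t\geq 1}\rho^{t-1}1\{A_t=a\}\big]$ for type $b$ starting at $z$. Every action has positive probability, so the bounds follow. ∎

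**Lemma A.2 (Deconvolution).** Fix $(z_t,a_t)_{t\le T}$ and a finite signed measure $\nu$ on $\mathbb R^{JT}$. Suppose $\int\prod_tp_{a_t}(\delta_t+\Gamma w_t)\,d\nu(\delta)=0$ for $\bigotimes_tG(\cdot\mid z_t)$-almost every $(w_t)$. Then $\nu=0$.

*Proof.* Each $p_a$ is holomorphic and bounded where all imaginary parts are less than $\pi/4$ in absolute value. So the integral is real analytic in $(w_t)$. By continuity and I2(ii) it vanishes on an open set, and hence everywhere.

Now $p_a(\delta)=\Pr(\eta\le U_a\delta)$, where $\eta=(\epsilon_{a'}-\epsilon_a)_{a'\ne a}$ and $U_a\delta=(\delta_a-\delta_{a'})_{a'\ne a}$ is an invertible linear map. Consider the convolution of the law of $T$ independent copies of $\eta$ with the image of $\nu$ under $(\delta_t)\mapsto(-U_{a_t}\delta_t)$. The integral is its distribution function at $(U_{a_t}\Gamma w_t)_t$, so the convolution is zero. The characteristic function of $\eta$ is a product of extreme value characteristic functions, which have no zeros. Hence $\nu=0$. ∎

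**Lemma A.3 (Reduction to finitely many types).** Let $\mu\ne0$ be $T$-null at $z$. If $J=1$ or $\mu$ is regular, then some finite set is $T$-hidden at $z$.

*Proof.* Let $\nu$ be the image of $|\mu|$ under $\Delta(z,\cdot)$. Disintegrate $\mu=\int\mu_y\,d\nu(y)$, where $\mu_y$ has total variation one and is carried by the fiber $\{b:\Delta(z,b)=y\}$. The fibers are compact because $\Delta-b$ is bounded.

I first show that $\nu$-almost every $\mu_y$ has finite support. If $J=1$, every fiber is finite by analyticity. For general $J$, the map $\Delta(z,\cdot)$ is onto by Brouwer's theorem. By Sard's theorem its analytic Jacobian determinant is not identically zero, so it vanishes only on a Lebesgue null set. Preimages of null sets are therefore null. The absolutely continuous part of $\mu$ thus gives no mass to the fibers over critical values, or to the finitely many fibers that contain atoms. All other fibers are compact and discrete, hence finite.

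Let $\Phi(b)$ be the index path. By Lemma A.2, the image of $\mu$ under $\Phi$ is zero for almost every history. Since $\Delta(z,b)$ is the first component of $\Phi$, for such a history

$$\int_Y\int e^{i\omega^\top\Phi(b)}\,d\mu_y(b)\,d\nu(y)=0$$

for all Borel $Y$ and all $\omega\in\mathbb Q^{JT}$. So the inner integral vanishes for $\nu$-almost every $y$.

By Fubini's theorem, there is one finitely supported $\mu_y$ for which the inner integral vanishes for all rational $\omega$ and almost every history. The image of this $\mu_y$ under $\Phi$ is then zero for almost every history. No point of its support can be alone on its index path, so the support is $T$-hidden. ∎

### A.2 Proof of results in Section 3

#### A.2.1 Proof of Theorem 3(i)

*Step 1: a $k$-hidden set has at least $2^k$ points.* This parallels the bound for null designs in Frankl and Pach (1983). It holds for $k=1$. For $k\ge2$, take two points of the set. Their indices differ on a set of positive $m$-measure, since otherwise (7) and (3) would make the points equal. By R, at one such state the set is $(k-1)$-hidden. It has at least two cells there, and each is $(k-1)$-hidden. The claim follows by induction.

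*Step 2: a covering.* Suppose $\mu\neq0$ is $T$-null at $z$, and take a $T$-hidden $\Omega$ from Lemma A.3. Let $\mathcal Z'$ be the set of states at which $\Omega$ is $(T-1)$-hidden. It contains $z$ and $m$-almost every state.

Let $z'\in\mathcal Z'$, $k\ge1$ and $E\subseteq\Omega$. Suppose the secant slopes of $v(z',\cdot)$ on $E$ are at least $\rho^kH$. I claim that $E$ is a union of at most $k$ sets, on each of which the index at some state of $\mathcal Z'$ is injective.

If $\Delta(z',\cdot)$ is strictly increasing on $E$, one set is enough. Otherwise, let $b<b'$ be the first consecutive pair in $E$ with $\Delta(z',b')\le\Delta(z',b)$, and take $E\cap(-\infty,b]$ as the first set. Let $\sigma$ be the secant slope for this pair, as in Section A.1.3. Since $\ell_0$ is increasing in the index, (4) gives $\sigma(z')\le\rho F_0\sigma(z')$. Hence $k\ge2$, and some $z''\in\mathcal Z'$ has $\sigma(z'')\ge\rho^{k-1}H$. By convexity, the slopes of $v(z'',\cdot)$ on $E\cap[b',\infty)$ are at least as large. Induction on $k$ proves the claim.

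The same conclusion holds if the slopes are at most $(1-\rho^k)H$. In that case take the last such pair. Since $\ell_1$ is decreasing in the index, $H-\sigma(z')\le\rho F_1(H-\sigma)(z')$, and the argument proceeds from right to left.

*Step 3.* As in Section A.1.1, some $E$ with $|E|>|\Omega|/2$ satisfies one of the two conditions, with $z'=z$ and $k=h$. By Step 2, $\Omega$ has more than $|\Omega|/(2h)$ cells at some state of $\mathcal Z'$. One of these cells has fewer than $2h$ points. It is $(T-1)$-hidden, so Step 1 gives $2^{T-1}<2h$. This contradicts $T\ge2+\log_2h$. ∎

#### A.2.2 Proof of Theorem 3(ii)

Let $d=2T+1$, $M=4d^2$, $\kappa=2^{-d-3}$ and $c_k=2^{-(d+2)k}$. Note that $2\sum_{k>i}c_k\le2^{-d}c_i$. On the cube $\{-1,1\}^d$ define

$$B(s)=\sum_kc_ks_k,\qquad\psi(s)=\sum_{i<k}2^{-i}c_ks_is_k,\qquad f_0=\frac\psi4+\frac B2,\qquad f_1=\frac\psi4-\frac B2.$$

The function $B$ is injective. Let $\mathcal V$ be the space of polynomials of degree at most two on the cube, modulo constants. Write $\equiv$ for equality in $\mathcal V$.

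A *face* is a subset of the cube obtained by fixing one or two coordinates. There are $2d^2$ faces. For a face $S$, put $\chi_S=c_k1_S$, where $k$ is its last fixed coordinate, and put $\chi_\emptyset=0$. These functions span $\mathcal V$.

For a linear functional $\lambda$ on $\mathcal V$, let $\|\lambda\|=\max_S|\lambda(\chi_S)|$. Then

$$|\lambda(f_a)|\le2d\|\lambda\|,\qquad\max_S\lambda(\chi_S)\ge\|\lambda\|/3.\tag{9}$$

The first bound holds because $c_ks_k$ and $c_ks_is_k$ are signed sums of two and four of the $\chi_S$. The second holds because the values $\lambda(\chi_S)$ sum to zero over the faces that fix a given set of coordinates.

*Step 1: a positive decomposition.* Fix a point $\bar s$ of the cube. Put

$$e_i=1\{s_i\ne\bar s_i\},\qquad p=\sum_i2^{-i}\bar s_i\in(-1,1),\qquad q_i=\bar s_i\sum_{k\ge i}2^{-k}\bar s_k\in[2^{-d},1).$$

Substituting $s_i=\bar s_i(1-2e_i)$ for the first factor of each product in $\psi$ gives

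$$\psi-pB=-\sum_kc_kq_k\bar s_ks_k-\sum_{i<k}2^{1-i}c_k\bar s_ie_is_k.$$

Now use $\bar s_ks_k=1-2e_k$, and add and subtract $2\sum_{i<k}c_ke_i$:

$$\psi-pB\equiv\sum_i\Big(2q_i-2\sum_{k>i}\frac{c_k}{c_i}\Big)c_ie_i+\sum_{i<k}\big(2-2^{1-i}\bar s_is_k\big)c_ke_i.$$

Let $\mathcal S$ be the set of $d^2$ faces whose first fixed coordinate disagrees with $\bar s$. The display says that

$$\psi-pB\equiv\sum_{S\in\mathcal S}\nu_S\chi_S,\qquad2^{-d}\le\nu_S\le3.\tag{10}$$

Moreover, $c_k1\{s_k=y\}\equiv\pm c_ke_k$, and for $i<k$,

$$c_k1\{s_i=\bar s_i,\,s_k=y\}=c_k1\{s_k=y\}-c_ke_i1\{s_k=y\}.$$

So every $\chi_S$ is, in $\mathcal V$, a signed sum of at most two terms indexed by $\mathcal S$. Therefore

$$\max_{S\in\mathcal S}|\lambda(\chi_S)|\ge\|\lambda\|/2.\tag{11}$$

*Step 2: two disjoint faces.* I claim that for every $\lambda$ there are disjoint $S_0,S_1$, each a face or empty, such that for $a=0,1$,

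$$\lambda(\chi_{S_a})\ge0,\qquad\alpha_a:=\lambda(f_a)+\kappa\|\lambda\|\le M\lambda(\chi_{S_a}).\tag{12}$$

If $\alpha_a\le0$ for some $a$, take $S_a=\emptyset$ and let $S_{1-a}$ maximize $\lambda(\chi_S)$. Then (12) follows from (9), because $3(2d+1)\le M$.

Otherwise both $\alpha_a$ are positive. Choose disjoint $S_0,S_1$ to maximize $\min_a\lambda(\chi_{S_a})$, and call the maximum $\theta\ge0$. The faces with $\lambda(\chi_S)>\theta$ intersect pairwise. So no two of them fix a coordinate at opposite signs, and some point $\bar s$ belongs to all of them. Apply Step 1 with this point.

No face in $\mathcal S$ contains $\bar s$, so $\lambda(\chi_S)\le\theta$ for $S\in\mathcal S$. Considering each sign of $\lambda(\chi_S)$ gives $\nu_S\lambda(\chi_S)\le4\theta-2^{-d}|\lambda(\chi_S)|$. Summing, and using (10) and (11),

$$\lambda(\psi-pB)\le4d^2\theta-2^{-d-1}\|\lambda\|.$$

With $\pi=1/2+p/4\in(1/4,3/4)$, we have $(1-\pi)f_0+\pi f_1=(\psi-pB)/4$. Hence $(1-\pi)\alpha_0+\pi\alpha_1\le d^2\theta$. Both terms are positive, so each $\alpha_a\le M\theta$. This proves (12).

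*Step 3: a self-generating set.* List $f_0$, $f_1$ and the $2M\chi_S$ as $\varphi_1,\dots,\varphi_n$, where $n=2d^2+2$. For $y\in\mathcal V$ define

$$\Psi(y)=\min\Big\{\sum_j\cosh\omega_j:\ y\equiv2\sum_j\omega_j\varphi_j\Big\}.$$

This function is finite and convex, with compact sublevel sets. Put $\Theta=n(1+8M/\kappa)$ and $\Theta'=e^{1/\Theta}(\Theta-1)<\Theta$. Since $\Theta=O(d^42^d)$, we can choose $C_0$ so that the hypothesis of the theorem implies $H-1\ge\Theta\log(2\Theta)$.

I claim that if $\Psi(y)=\Theta$, there are disjoint $S_0,S_1$ with

$$\Psi\big((y+f_a-2M\chi_{S_a})/\rho\big)\le\Theta',\qquad a=0,1.\tag{13}$$

Let $\omega$ attain $\Psi(y)$. The first-order condition gives a linear functional $\lambda$ with $\sinh\omega_j=\lambda(\varphi_j)$ for all $j$. Since $\cosh\le1+|\sinh|$, (9) gives $\Theta\le n(1+2M\|\lambda\|)$, so $\kappa\|\lambda\|\ge4$. Take $S_0,S_1$ from Step 2.

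To represent $y+f_a-2M\chi_{S_a}$, raise the coefficient of $f_a$ by $1/2$ and, if $S_a\neq\emptyset$, lower that of $2M\chi_{S_a}$ by $1/2$. Because $\cosh\frac12-1\le\frac14\sinh\frac12$, every real $x$ satisfies

$$\cosh(x\pm\tfrac12)-\cosh x\le\sinh(\tfrac12)\big(\pm\sinh x+\tfrac14|\sinh x|+\tfrac14\big).$$

Put $u=\lambda(f_a)$ and $t=M\lambda(\chi_{S_a})$. By (12), $t\ge0$ and $u\le t-4$, so $u+\frac14|u|=\max\{\frac54u,\frac34u\}\le\frac54t-3$. The sum of hyperbolic cosines therefore changes by at most

$$\sinh(\tfrac12)\big(u+\tfrac14|u|-\tfrac32t+\tfrac12\big)\le-\tfrac52\sinh(\tfrac12)<-1.$$

The new coefficients $\omega'$ satisfy $\sum_j\cosh\omega'_j\le\Theta-1$, and so $|\omega_j'|\le\log(2\Theta)$. Since $1/\rho=1+1/(H-1)$,

$$\cosh(\omega_j'/\rho)\le e^{|\omega_j'|/(H-1)}\cosh\omega'_j\le e^{1/\Theta}\cosh\omega'_j.$$

Summing over $j$ proves (13).

*Step 4: the model.* The compact set $\{\Psi\le\Theta'\}$ lies in the interior of the convex body $\{\Psi\le\Theta\}$. By compactness, it lies in the interior of the convex hull of a finite set $\mathcal Z\subset\{\Psi=\Theta\}$. Take $\mathcal Z$ as the state space, with $\Gamma=1$ and $W_t$ uniform on $[0,1]$, so that $g_z=g$.

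For $z\in\mathcal Z$, take $S_0,S_1$ from (13). For $L>0$, define the following functions on the cube:

$$\delta_z=2ML(\chi_{S_0}-\chi_{S_1}),\qquad l_{z,a}=g(\delta_z)-a\delta_z.$$

Since $S_0$ and $S_1$ are disjoint, any function of $\delta_z$ is a linear combination of $1$, $1_{S_0}$ and $1_{S_1}$. It thus has degree at most two. Also, $g(\delta)-\max\{\delta,0\}$ is bounded, so $l_{z,a}/L\to2M\chi_{S_a}$ as $L\to\infty$.

Fix $L$ so large that every $(z+f_a-l_{z,a}/L)/\rho$ is interior to the convex hull of $\mathcal Z$. Each such point is the mean of a strictly positive probability vector on $\mathcal Z$. Let $F(\cdot\mid z,a)$ be that vector.

Let the types be $b(s)=LB(s)$, and choose functions $\hat v(z,\cdot)\equiv L(Hf_0+z)$ on the cube. Since $(1-\rho)H=1$,

$$\hat v(z,\cdot)-\rho F_a\hat v(z,\cdot)\equiv L(f_0-f_a)+l_{z,a}=ab+l_{z,a}.$$

So there are constants $r_a(z)$ with

$$\hat v(z,s)=a\,b(s)+r_a(z)+l_{z,a}(s)+\rho F_a\hat v(z,s),\qquad a=0,1.$$

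Subtracting $(I-\rho F_0)^{-1}r_0$ from $\hat v$ and redefining $r_1$, we may take $r_0=0$. The two equations then read

$$\hat v=g(\delta_z)+\rho F_0\hat v,\qquad\delta_z=b+r_1+\rho(F_1-F_0)\hat v.$$

Together they are the Bellman equation (2), whose solution is unique. Hence $\Delta(z,b(s))=\delta_z(s)$ in the model with payoff $r_1$.

Every CCP therefore has degree at most two in $s$. A product of $T$ CCPs has degree at most $2T<d$, so it is orthogonal to $\prod_ks_k$. The uniform distributions on $\{b(s):\prod_ks_k=1\}$ and $\{b(s):\prod_ks_k=-1\}$ thus have a difference that is $T$-null at every state. ∎

#### A.2.3 Proof of Corollary 1

For the upper bound, use Theorem 3(i) in place of Theorem 1(i) at the end of the proof of Theorem 2(i). For the lower bound, take the model of Theorem 3(ii) with $m$ uniform, $W_1\sim G$, and $\beta$ independent of $X_1$. Shifting $r_1$ and the types by opposite constants gives the normalization in I3. Hence $T^*(\rho)>T$ whenever $H\ge C_0T^54^T$, which gives the stated bound. ∎

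#### A.2.4 Proof of Theorem 4

By Lemma A.3, for injectivity it suffices to show that no finite set $\Omega$ is $T$-hidden at a state $z$. Identification then follows as in Section A.1.2.

*Step 1: stages.* Let $\tau=2h$, so that $\rho^\tau\le1/4$. Starting from $z$, I build a random sequence of states in stages. Given the last state $z'$, draw $a$ uniformly from $A$, draw $Z'_1\sim F(\cdot\mid z',0)$, and draw $Z'_{t+1}\sim F(\cdot\mid Z'_t,a)$. Append $Z'_1,\dots,Z'_\tau$ to the sequence and record the function

$$f(b)=H^{-2}\sum_{t=1}^\tau\rho^{t-1}\ell_a(Z'_t,b).$$

Under R, instead draw one $t\le\tau$ with probability proportional to $\rho^{t-1}$. Append only $Z'_t$, and record $f(b)=H^{-1}(1-\rho^\tau)\ell_a(Z'_t,b)$. This has the same mean as before, given $a$ and $Z_1'$.

In both cases the law of the sequence is absolutely continuous with respect to its law under $Q_z$, and $f$ depends on $b$ only through the index path. By (4) and Lemma A.1, $f=f^+-f^-$, where $f^\pm$ are convex and their gradients have nonnegative entries summing to at most one. In particular, $\|\nabla f\|\le2$.

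Let $\xi\in\mathbb R^J$ be a unit vector and put $\xi_0=0$. Telescoping (4),

$$H^2\,\mathbb E[\xi^\top\nabla f(b)\mid a,Z'_1]=\xi^\top N(Z'_1,b)-H(1-\rho^\tau)\xi_a-\rho^\tau F_a^\tau(\xi^\top N)(Z'_1,b).$$

Let $a^-$ and $a^+$ minimize and maximize $\xi_a$ over $A$. Then $\xi_{a^+}-\xi_{a^-}\ge J^{-1/2}$, and $\xi^\top N$ lies in $[H\xi_{a^-},H\xi_{a^+}]$. Hence

$$\mathbb E[\xi^\top\nabla f(b)\mid a^-]-\mathbb E[\xi^\top\nabla f(b)\mid a^+]\ge\frac{1-2\rho^\tau}{H\sqrt J}\ge\frac1{2H\sqrt J}.\tag{14}$$

This has two consequences, whatever the preceding stages. First, $\mathbb E|\xi^\top\nabla f(b)|\ge\varepsilon:=1/(4J^2H)$. Second, integrating (14) along a segment shows that one stage separates any two given types with positive probability.

*Step 2: a small group of types.* Run $J$ stages, recording $f_1,\dots,f_J$. Let

$$D(b)=|\det(\nabla f_1(b),\dots,\nabla f_J(b))|\le2^J.$$

This is the product of the distances of each gradient from the span of the earlier ones. Applying the first consequence with $\xi$ orthogonal to that span gives $\mathbb ED(b)\ge\varepsilon^J$.

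So with positive probability the average of $D$ over $\Omega$ is at least $\varepsilon^J$. On this event, a fraction at least $\zeta=\varepsilon^J/2^{J+1}$ of the points have $D(b)\ge\varepsilon^J/2$. Call these points good. For any unit vector $\xi$, cofactor expansion in an orthonormal basis containing $\xi$ gives $D(b)\le2^{J-1}\sum_i|\xi^\top\nabla f_i(b)|$. Each good point therefore satisfies

$$\max_i|\xi^\top\nabla f_i(b)|\ge2\zeta/J\quad\text{for every unit vector }\xi.\tag{15}$$

Divide $[0,1]^J$ into cubes of side $1/q$, where $q=\lceil2J^2/\zeta\rceil$. Their diameter is less than $\zeta/J$. Classify the good points by the cubes that contain the $2J$ vectors $\nabla f_i^\pm(b)$. There are at most $q^{2J^2}$ classes.

Any differentiable convex function $\phi$ satisfies

$$0\le\phi(b')-\phi(b)-\nabla\phi(b)^\top(b'-b)\le\|\nabla\phi(b')-\nabla\phi(b)\|\,\|b'-b\|.$$

Applying this to each $f_i^\pm$ and using (15) shows that distinct points of one class differ in some $f_i$. So $\Omega$ has at least $\zeta q^{-2J^2}|\Omega|$ distinct index paths. One of these paths is followed by a group of at most $n^*=q^{2J^2}/\zeta$ points.

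*Step 3: halving.* While this group has two or more points, a further stage splits it with positive probability. Keep a smallest part. After at most $\log_2n^*$ further stages, with positive probability some point of $\Omega$ is alone on its index path.

In total we have used the initial period and at most $J+\log_2n^*=O(J^3\log(2JH))$ stages. Each stage lasts $2h$ periods, or one period under R. For a large enough absolute constant $C_1$, the set $\Omega$ is therefore not $T$-hidden. ∎
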